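# A square-root law for the augmented BFGS update with well-spread steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented BFGS update, whose memoryless form is scaled by eigenvalue clustering in [J. Math. Model. 11, 323–342 (2023)], satisfies the secant equation of a shifted Hessian $A+\tau I$. We ask which matrix the full-memory update approximates when the steps explore all directions and have curvature at least $a\ge\tau>0$. For uniformly linearly independent steps and $A\succeq0$, every limit point is comparable with $A+\sqrt{a\tau}\,I$. For independent, identically distributed, well-spread steps on a convex or slightly indefinite quadratic, the matrix is identified explicitly. If coordinates are sampled in proportion to the diagonal of $A$, it is $M=\frac12\big(A+(A^2+2\tau\operatorname{diag}A)^{1/2}\big)$. The eigenvalues of $MB_k^{-1}$ cluster about one, with limiting mean square deviation $O(\sqrt{\tau/a})$. The exponent is sharp. For $A\succeq0$ and this sampling, the constant depends only on $\|A\|/a$.

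*Keywords:* Unconstrained optimization, augmented BFGS, eigenvalue clustering, Riccati equation.

*AMS Subject Classification 2010:* 90C53, 65K05, 15A24.

## 1 Introduction and motivation

Quasi-Newton (QN) methods for minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ build a positive definite Hessian approximation $B_k$ from steps $s_k$ and the corresponding gradient differences $y_k$. Many of them impose a modified secant equation (MSE)

$$B_{k+1}s_k=y_k+\tau_ks_k.\tag{1}$$

Li and Fukushima [13] tied $\tau_k$ to the gradient norm to obtain convergence without convexity. In the version of Arazm et al. [4], $\tau_k$ is the sum of $c\|\nabla f(x_k)\|^r$, with $r\ge0$, and a nonnegative term that vanishes on quadratics.

The usual way to satisfy (1) is to put $y_k+\tau_ks_k$ in place of $y_k$ in the BFGS formula. We call this the shifted update. Aminifard et al. [1] proposed instead the augmented BFGS (ABFGS) update

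$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\tau_k\frac{s_ks_k^T}{s_k^Ts_k}.\tag{2}$$

Jourak, Nezhadhosein and Rahpeymaii [11] scaled its memoryless form so that the eigenvalues of $B_{k+1}$ cluster about one point. (The last denominator is printed as $s_k^Ty_k$ in [11, Eq. (9)]. We use the form in [11, Eq. (11)], which satisfies the MSE.)

When the memory is kept, their viewpoint suggests a question: *for which matrix $M$ do the eigenvalues of $MB_k^{-1}$ cluster about one?* If the Hessian is $A$ and $\tau_k=\tau$, then (1) points to $A+\tau I$.

For classical updates, such questions have a long history. Ge and Powell [9] studied the convergence of the DFP and BFGS matrices. Conn et al. [8] showed that the symmetric rank-one matrices approach the Hessian along uniformly linearly independent steps, and Boggs and Tolle [5] examined rank-two updates. Gower and Richtárik [10], Rodomanov and Nesterov [15], and Lin et al. [14] obtained rates for random and greedy steps. In particular, by [10], the shifted update with random steps converges to $A+\tau I$ when this matrix is positive definite. Kanzow and Steck [12] noted that regularizing a QN matrix generally differs from regularizing its secant pairs.

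The known proofs of convergence to the Hessian use the fact that the Hessian of a quadratic is a fixed point of every update. The maps (2) generally have no common fixed point, and we know of no earlier description of their long-run behavior.

We show that the answer is not $A+\tau I$. Suppose that the steps explore all directions and have curvature at least $a\ge\tau$. For $A\succeq0$, the effective shift is then of order $\sqrt{a\tau}$ (Theorem 1). For random steps on a quadratic with $A\succeq-O(\sqrt{a\tau})I$, we find the matrix itself and the sharp order of the error in $\tau$ (Theorem 2). For the standard coordinate sampling, it is

$$M=\tfrac12\Big(A+\big(A^2+2\tau\operatorname{diag}A\big)^{1/2}\Big).\tag{3}$$

Thus two updates with the same MSE learn different matrices. Our hypotheses on the steps suit methods that sample their curvature pairs, as in [10, 14]. Line search steps need not satisfy them.

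Some of our tools are borrowed. Formula (2) has the form of a Kalman covariance recursion, where square roots of a small noise level and observability bounds are familiar [2], as is loss of memory with random coefficients [6]. We also use the monotonicity of Schur complements [3] and the measure function of Byrd and Nocedal [7].

Section 2 gives the order properties of the update and defines the target matrix. Section 3 proves the two theorems. Section 4 works out two examples, and Section 5 concludes.

## 2 Order properties and the target matrix

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\lambda_i$ for eigenvalues in increasing order. Also, $H_k=B_k^{-1}$ and $|A|=(A^2)^{1/2}$.

Rescaling the pair $(s_k,y_k)$ does not change (2), so we take $\|s_k\|=1$. Without indices, the update is

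$$\Phi(B)=S(B)+Q,\qquad S(B)=B-\frac{Bss^TB}{s^TBs},\qquad Q=\frac{yy^T}{s^Ty}+\tau ss^T,\tag{4}$$

where $s^Ty>0$ and $\tau>0$. For every symmetric $B$ with $s^TBs>0$,

$$u^TS(B)u=\min_{h\in\mathbb R}\,(u-hs)^TB(u-hs).\tag{5}$$

On a strictly convex quadratic, BFGS preserves the inequality $B\succeq A$ [15]. The augmentation makes a whole family of inequalities invariant. For a symmetric matrix $A$ and $a>0$, put

$$G_t=\frac{A+t\sqrt{a\tau}\,I}{1+t^2},\qquad t>0.$$

**Lemma 1.**

(i) *$S$ and $\Phi$ preserve the order $\preceq$ on symmetric matrices with $s^TBs>0$, and $\Phi$ is nondecreasing in $\tau$.*

(ii) *If $B\succeq\beta I$ and $0<\beta\le\tau$, then $\Phi(B)\succeq\beta I$.*

(iii) *If $y=As$ and $s^TAs\ge a$, then $\Phi(G_t)\succeq G_t$. Hence $B\succeq G_t$ implies $\Phi(B)\succeq G_t$.*

*Proof.* Part (i) follows from (4) and (5). Part (ii) follows from $S(\beta I)=\beta(I-ss^T)$. For (iii), let $\alpha=s^Ty\ge a$. By the Cauchy–Schwarz inequality,

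$$\frac{(u^TG_ts)^2}{s^TG_ts}=\frac{(u^Ty+t\sqrt{a\tau}\,u^Ts)^2}{(1+t^2)(\alpha+t\sqrt{a\tau})}\le\frac{\alpha+t^2a}{(1+t^2)\alpha}\,u^TQu\le u^TQu.\qquad\square$$

Now let $s$ be a random unit vector with $s^TAs\ge a$, and set

$$\Pi=\mathbb E\,ss^T,\qquad \Sigma=\mathbb E\,\frac{ss^T}{s^TAs}.$$

The target matrix is

$$M=M(\tau)=\tfrac12(A+R),\qquad\text{where}\quad R\Sigma R=A\Sigma A+2\tau\Pi,\quad R\succ0.\tag{6}$$

**Lemma 2.** *If $\Pi\succ0$, then $M$ is well defined and positive definite. If also $A\succeq0$ and $\tau\le\tau'\le(1+\delta)\tau$, then $M(\tau)\preceq M(\tau')\preceq(1+\delta)M(\tau)$.*

*Proof.* With $Z=(n\Sigma)^{1/2}\succ0$ and $D=nZ\Pi Z\succ0$, the equation for $R$ reads

$$(ZRZ)^2=(ZAZ)^2+2\tau D.\tag{7}$$

It has exactly one positive definite solution. Since the square root is operator monotone, $ZRZ\succ|ZAZ|$, and so $M\succ0$. For the same reason, $R(\tau)\preceq R(\tau')\preceq\sqrt{1+\delta}\,R(\tau)$. $\square$

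## 3 Convergence analysis

Deterministic and random steps are treated separately.

### 3.1 Uniformly linearly independent steps

**Assumption 1.** *The matrix $A$ is symmetric, $\|A\|\le L$, and $0<\tau\le a$. The steps are unit vectors, $y_k-As_k\to0$, and $0<\tau_k\to\tau$. For some integer $m$ and some $\sigma>0$,*

$$s_k^Ty_k\ge a,\qquad\sum_{j=k}^{k+m-1}s_js_j^T\succeq\sigma I,\qquad k\ge0.\tag{8}$$

The function need not be quadratic or convex. If $f\in C^2$ and the points defining the pairs tend to $x^*$, then $y_k-As_k\to0$ with $A=\nabla^2f(x^*)$.

**Theorem 1.** *Under Assumption 1, for any $B_0\succ0$, the sequence (2) is bounded, and each limit point $\bar B$ satisfies*

$$G_t\preceq\bar B\preceq\frac{12m^2L}{\sigma a}\,(A^2+a\tau I)^{1/2}\qquad\text{for all }t>0.\tag{9}$$

*Consequently,*

$$\lambda_i(\bar B)\ge\tfrac12\Big(\lambda_i(A)+\sqrt{\lambda_i(A)^2+a\tau}\Big),\qquad i=1,\dots,n.\tag{10}$$

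*If $A\succeq0$, then $\bar B$ lies between $\frac12$ and $12m^2L/(\sigma a)$ times $A+\sqrt{a\tau}\,I$.*

*Proof. Upper bound.* Let $W=(A^2+a\tau I)^{1/2}$ and $J=I-W/\|W\|$. Since $As_js_j^TA\preceq A^2$, we have $Q_j\preceq2W^2/a$ for all large $j$.

Fix a large $k$ and a vector $u$, and put $v=Wu/\|W\|$. By (8), $v=\sum_{j=k}^{k+m-1}h_js_j$ with $\sum h_j^2\le\|v\|^2/\sigma$. Define $u_{k+m}=u$ and $u_j=u_{j+1}-h_js_j$. Then $u_k=Ju$ and $\|u_j-u\|\le\sqrt{m/\sigma}\,\|v\|$. As $\sigma\le m$, it follows that $\|Wu_j\|\le2\sqrt{m/\sigma}\,\|Wu\|$. By (5),

$$u_{j+1}^TB_{j+1}u_{j+1}\le u_j^TB_ju_j+u_{j+1}^TQ_ju_{j+1}.$$

Summing over $j$ gives

$$B_{k+m}\preceq JB_kJ+\frac{8m^2}{\sigma a}W^2.$$

Here $0\preceq J\prec I$ and $\sum_{i\ge0}J^{2i}W^2\preceq\|W\|W$. Moreover, $\|W\|\le\sqrt2L$, because $\tau\le a\le L$. Iterating proves boundedness and the upper bound.

*Lower bound.* Fix $G=G_t$. Let $\theta_k$ be the largest number in $[0,1]$ with $B_k\succeq\theta_kG$, and let $\theta=\liminf\theta_k$. By Lemma 1(ii), the $B_k$ are uniformly positive definite, so $\theta>0$. Suppose that $\theta<1$.

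Choose a subsequence along which $\theta_{k+m}\to\theta$ and $(B_{k+j},s_{k+j})\to(\bar B_j,\bar s_j)$ for $0\le j\le m$. The limits obey (4) with $y=A\bar s_j$. They satisfy $\bar B_j\succeq\theta G$, and $\bar B_m-\theta G$ has a null vector $u\ne0$.

For the step $s=\bar s_j$,

$$\bar B_{j+1}-\theta G=\big[S(\bar B_j)-\theta S(G)\big]+\theta\big[\Phi(G)-G\big]+(1-\theta)Q.$$

All three terms are positive semidefinite by Lemma 1. Suppose that $u$ is a null vector of the left side. Then $u^TQu=0$, so $s^Tu=s^TAu=s^TGu=0$. If $h$ is the minimizer in (5) for $\bar B_j$, the vanishing of the first term gives

$$(u-hs)^T(\bar B_j-\theta G)(u-hs)+\theta h^2s^TGs=0.$$

Hence $h=0$, and $u$ is a null vector of $\bar B_j-\theta G$. By backward induction, $u$ is orthogonal to $\bar s_0,\dots,\bar s_{m-1}$, contrary to (8). Thus $\theta=1$, and (9) holds.

It follows that $\lambda_i(\bar B)\ge(\lambda_i(A)+t\sqrt{a\tau})/(1+t^2)$, and maximizing over $t$ gives (10). The last claim is (9) with $t=1$. $\square$

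**Corollary 1.** *Under Assumption 1, let $A\succeq0$ and $\mu=\lambda_1(A)$. For each limit point, the ratio of the extreme eigenvalues of $(A+\tau I)^{-1}\bar B$ is at least $\sqrt{a\tau}/(2(\mu+\tau))$. If $4(\mu+\tau)<a$, the sequence $B_k$ does not converge.*

*Proof.* By (1), one eigenvalue equals 1. Testing $\bar B\succeq G_1$ on an eigenvector for $\mu$ gives the ratio. By (1) and (8), a limit of the whole sequence would equal $A+\tau I$. This violates (10) when $4(\mu+\tau)<a$. $\square$

### 3.2 Random steps

**Assumption 2.** *The matrix $A$ is symmetric, $\|A\|\le L$, $0<\tau\le a$, and $A\succeq-\nu\sqrt{a\tau}\,I$ for some $\nu\ge0$. The steps are independent copies of a random unit vector $s$ with*

$$s^TAs\ge a\ \text{ almost surely},\qquad\chi^{-1}I\preceq n\Pi\preceq\chi I.$$

*Moreover, $y_k=As_k$, and $\tau_k\in[\tau,(1+\delta)\tau]$ is a function of $s_0,\dots,s_k$, where $0\le\delta\le1$.*

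We measure clustering by

$$\mathcal D(M,B)=\frac1n\sum_{i=1}^n\big(\lambda_i(MB^{-1})-1\big)^2=\frac1n\big\|M^{1/2}B^{-1}M^{1/2}-I\big\|_F^2.$$

For an integer $K\ge1$, put

$$\varepsilon=\sqrt{\tau/a},\qquad\eta=\varepsilon+\delta^2+\frac n{\varepsilon K},\qquad\operatorname{Av}(\xi)=\frac1K\sum_{k<K}\mathbb E\,\xi_k.$$

Let $\mathbb E_k$ denote expectation given $s_0,\dots,s_{k-1}$. The positive constants $c,C$, and those implied by $\lesssim$, depend only on $L/a$, $\chi$ and $\nu$. For matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$. In the following normalization and in Lemmas 3–5, Assumption 2 holds and $B_0\succeq G_{\nu+1}$.

**Normalization.** Dividing $A,B_k,M,\tau,\tau_k$ by $a$, we may take $a=1$ and $\tau=\varepsilon^2\le1$. Lemma 1 gives $B_k\succeq G_{\nu+1}$, so $B_k\succeq cA$ and $B_k\succeq c\varepsilon I$. The matrices in (7) satisfy $Z\asymp I$ and $D\asymp I$.

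Put $w=Zs$. Then replace $s$ by $Z^{-1}s/\sqrt{s^TAs}$, and $A,B_k,M$ by $ZAZ,ZB_kZ,ZMZ$. This leaves $\mathcal D$ unchanged. With $y=As$ in the new variables, one step becomes

$$B'=S(B)+yy^T+\tau_kww^T,\qquad s^Ty=1,\qquad\mathbb E\,ss^T=\frac In,\qquad\mathbb E\,ww^T=\frac Dn,\tag{11}$$

where $\|A\|,\|s\|,\|w\|\lesssim1$ and $A\succeq-C\varepsilon I$.

Let $\Lambda=|A|+\varepsilon I$. Then

$$\|\Lambda-A\|\lesssim\varepsilon,\qquad H_k\preceq C\Lambda^{-1},\qquad M\asymp\Lambda.\tag{12}$$

The second relation follows from $\Lambda\preceq A+C\varepsilon I$ and the lower bounds on $B_k$. For the third, (7) and operator monotonicity place $2M$ between $A+(A^2+c\varepsilon^2I)^{1/2}$ and $A+(A^2+C\varepsilon^2I)^{1/2}$. Both are comparable with $\Lambda$, since $A\succeq-C\varepsilon I$.

Expanding $(2M-A)^2=A^2+2\varepsilon^2D$ shows that $H_*=M^{-1}$ solves the Riccati equation

$$F(H_*)=0,\qquad F(H)=2I-AH-HA-\varepsilon^2HDH.\tag{13}$$

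We write $X=H-H_*$.

To invert (11), set

$$V=I-ys^T,\qquad H^+=V^THV+ss^T,\qquad\rho=1-y^THy,\qquad p=V^THy.$$

Here $H^+$ is the ordinary inverse BFGS update, and

$$H^+-H=\rho ss^T-sp^T-ps^T=(2-\rho)ss^T-ss^TAH-HAss^T.\tag{14}$$

The Sherman–Morrison formula gives

$$H'=H^+-\kappa zz^T,\qquad z=H^+w,\qquad\kappa=\frac{\tau_k}{1+\tau_kw^Tz}.\tag{15}$$

Since $\|\Lambda^{-1/2}y\|\le\|\Lambda^{1/2}s\|\lesssim1$, we have $\|\Lambda^{1/2}V^T\Lambda^{-1/2}\|\lesssim1$. Hence $H^+\preceq C\Lambda^{-1}$, and

$$\begin{gathered}|\rho|+\|\Lambda^{1/2}Hy\|\lesssim1,\qquad\|z\|\lesssim\varepsilon^{-1},\qquad\|\Lambda^{1/2}H^+\|+\|\Lambda^{1/2}z\|\lesssim\varepsilon^{-1/2},\\ \kappa\le2\varepsilon^2,\qquad|\kappa-\varepsilon^2|\lesssim(\delta+\varepsilon)\varepsilon^2.\end{gathered}\tag{16}$$

The first lemma shows that the BFGS corrections are small on average.

**Lemma 3.** *The quantity $q=\varepsilon+\delta^2+\rho^2+p^T\Lambda p$ satisfies $\operatorname{Av}(q)\lesssim\eta$.*

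*Proof.* We use the identities $Vy=0$, $V^2=V$ and $VA=AV^T=VAV^T=A-yy^T$.

Let $\phi_1(H)=\operatorname{tr}(HAH)$. By (12), $|\phi_1(H_k)|\lesssim n/\varepsilon$. Since $H^+AH^+=V^TH(A-yy^T)HV+ss^T$,

$$\phi_1(H^+)-\phi_1(H)=-\|p\|^2-2s^THAHAs+\|s\|^2(1+y^THAHy).$$

The last term is bounded by (16). Also, $\mathbb E_k\,s^THAHAs=\|H^{1/2}AH^{1/2}\|_F^2/n\ge0$. Again by (16),

$$\phi_1(H')-\phi_1(H^+)=-2\kappa z^TH^+Az+\kappa^2\|z\|^2z^TAz\lesssim1.$$

Telescoping gives

$$\operatorname{Av}(\|p\|^2)\lesssim1+\frac n{\varepsilon K}.\tag{17}$$

Next, let $T=I-HA$ and $\phi_2(H)=\operatorname{tr}(T^2)$. The eigenvalues of $H_kA$ are real and bounded, so $0\le\phi_2(H_k)\lesssim n$. We have

$$I-H^+A=V^TTV^T,\qquad AT=T^TA,\qquad Ts=\rho s-p,\qquad y^Tp=0.$$

Therefore,

$$\phi_2(H^+)-\phi_2(H)=-2(Ts)^TA(Ts)+(y^TTs)^2=-\rho^2-2p^TAp.$$

By (16),

$$\phi_2(H')-\phi_2(H^+)=2\kappa z^T(A-AH^+A)z+\kappa^2(z^TAz)^2\lesssim\varepsilon.$$

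Thus $\operatorname{Av}(\rho^2+2p^TAp)\lesssim\varepsilon+n/K$. Adding $C\varepsilon$ times (17) and using (12) completes the proof. $\square$

Next we show that the mean increment follows the Riccati map $F$.

**Lemma 4.** *The increment $\Delta=H'-H$ satisfies*

$$\|\Delta\|_F^2\lesssim q/\varepsilon,\qquad\mathbb E_k\Delta=\frac1n\big(F(H)+N\big)\quad\text{with}\quad\|N\|_F^2\lesssim n\,\mathbb E_kq.$$

*Proof.* By (14)–(16), $\|\Delta\|_F^2\lesssim1+\|p\|^2\le q/\varepsilon$. Put $d=z-Hw=(H^+-H)w$. Then

$$\Delta=2ss^T-ss^TAH-HAss^T-\varepsilon^2Hww^TH+\Theta,$$

where

$$\Theta=-\rho ss^T+(\varepsilon^2-\kappa)zz^T-\varepsilon^2(zd^T+dw^TH).$$

By (11), $N=n\,\mathbb E_k\Theta$, which is symmetric.

The first form of (14) gives $\varepsilon\|d\|\lesssim\sqrt q$. The second shows that $\varepsilon z$ is a combination of $s$, $\varepsilon Hw$ and $\varepsilon HAs$ with bounded coefficients. Hence, for every symmetric $Y$,

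$$|\langle Y,\Theta\rangle|\lesssim\sqrt q\,\big(\|Ys\|+\varepsilon\|YHw\|+\varepsilon\|YHAs\|\big).$$

Since $\varepsilon\|H\|\lesssim1$, (11) shows that each term in parentheses has conditional second moment at most $C\|Y\|_F^2/n$. So $|\langle Y,N\rangle|\lesssim(n\,\mathbb E_kq)^{1/2}\|Y\|_F$. Take $Y=N$. $\square$

**Lemma 5.** $\ \varepsilon^2\operatorname{Av}(\|X\|_F^2)\lesssim n\eta$.

*Proof.* We apply the Byrd–Nocedal measure function to a shifted inverse. Choose $b=c/\varepsilon$ with $c$ so small that

$$F_0=2I+2bA-\varepsilon^2b^2D\succeq0.$$

Put $U=H+bI$, $P=(H_*+bI)^{-1}$ and

$$\psi(H)=\operatorname{tr}(PU)-\ln\det(PU)-n.$$

By (12), $U\asymp\varepsilon^{-1}I$ and $P\asymp\varepsilon I$, so $0\le\psi(H_k)\lesssim n$. The gradient $\nabla\psi=P-U^{-1}=PXU^{-1}$ has Frobenius norm at most $C\varepsilon^2\|X\|_F$. The Hessian of $\psi$ is bounded by $b^{-2}$ on the cone $H\succeq0$.

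With $A_0=A-\varepsilon^2bD$, we have

$$F(H)=F_0-A_0U-UA_0-\varepsilon^2UDU.$$

Equation (13) therefore gives

$$PA_0+A_0P=PF_0P-\varepsilon^2D,\qquad2\operatorname{tr}A_0=\operatorname{tr}(F_0P)-\varepsilon^2\operatorname{tr}(DP^{-1}).$$

Using these relations to eliminate $A_0$, we find

$$\langle\nabla\psi,F(H)\rangle=-\operatorname{tr}\big(F_0(P-U^{-1})U(P-U^{-1})\big)-\varepsilon^2\operatorname{tr}(DXPX)\le-c\varepsilon^3\|X\|_F^2.$$

Taylor's formula, Lemma 4 and Young's inequality now yield

$$\begin{aligned}\mathbb E_k\psi(H')-\psi(H)&\le\frac1n\big(-c\varepsilon^3\|X\|_F^2+C\varepsilon^2\|X\|_F\|N\|_F\big)+C\varepsilon\,\mathbb E_kq\\&\le-\frac{c\varepsilon^3}{2n}\|X\|_F^2+C\varepsilon\,\mathbb E_kq.\end{aligned}$$

Sum over $k<K$, divide by $\varepsilon K$, and apply Lemma 3. $\square$

The last lemma, stated in the original variables, removes the influence of $B_0$.

**Lemma 6.** *Let Assumption 2 hold with $\tau_k=\tau$. Two sequences (2) with the same steps and arbitrary positive definite initial matrices satisfy $H_k-\tilde H_k\to0$ almost surely.*

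*Proof.* By comparing both with the sequence started at $B_0+\tilde B_0$, we may assume $B_0\succeq\tilde B_0$. Then $B_k\succeq\tilde B_k\succeq\beta I$ for some $\beta>0$. Put

$$\omega_k=\ln\det B_k-\ln\det\tilde B_k,\qquad\text{so that}\quad0\le\omega_k\le\operatorname{tr}(B_k-\tilde B_k)/\beta.$$

We have $\det\Phi(B)=\det B\cdot\frac{s^Ty}{s^TBs}\,(1+\tau s^TH^+s)$, where the inverse BFGS update $H^+$ is nonincreasing in $B$. Hence

$$\omega_{k+1}\le\omega_k-\ln\frac{s_k^TB_ks_k}{s_k^T\tilde B_ks_k}\le\omega_k-\frac{s_k^T(B_k-\tilde B_k)s_k}{\operatorname{tr}B_k}.$$

Also, $\operatorname{tr}B_k\le\operatorname{tr}B_0+k(L^2/a+\tau)$. So $\mathbb E\omega_{k+1}\le\big(1-\zeta/(k+1)\big)\mathbb E\omega_k$ for some $\zeta\in(0,1)$ independent of $k$. Thus the nonincreasing sequence $\omega_k$ tends to zero almost surely. Finally, $e^{-\omega_k}\tilde H_k\preceq H_k\preceq\tilde H_k\preceq I/\beta$. $\square$

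**Theorem 2.** *Let Assumption 2 hold, let $M$ be given by (6), and put $e_k=\mathbb E\,\mathcal D(M,B_k)$. There are constants $c,C>0$, depending only on $L/a$, $\chi$ and $\nu$, with the following properties.*

(i) *If $B_0\succeq G_{\nu+1}$, for example $B_0=LI$, then for every $K\ge1$,*

$$\frac1K\sum_{k<K}e_k\le C\left(\sqrt{\frac\tau a}+\delta^2+\frac nK\sqrt{\frac a\tau}\right).$$

(ii) *If $\tau_k=\tau$, then $\limsup_ke_k\le C\sqrt{\tau/a}$ for every $B_0\succ0$.*

(iii) *If $\tau_k=\tau\le ca$ and $A\succeq0$ is singular, then $e_k\ge cn^{-2}\sqrt{\tau/a}$ for all $k\ge1$. So the exponent in (ii) cannot be improved.*

*Proof.* (i) We use the normalized variables. In an orthonormal basis with $\Lambda=\operatorname{diag}(l_i)$, define

$$\langle X,Y\rangle_*=\sum_{i,j}\frac{l_il_j}{l_i+l_j}X_{ij}Y_{ij},\qquad\mathcal E=\|\Lambda^{1/2}X\Lambda^{1/2}\|_F^2.$$

Each weight is at most $\min\{l_i,l_j\}$ and at most $\frac12\sqrt{l_il_j}$. Therefore,

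$$\langle X,\Lambda X+X\Lambda\rangle_*=\mathcal E,\qquad2|\langle X,Y\rangle_*|\le\sqrt{\mathcal E}\,\|Y\|_F,\qquad\|uv^T\|_*^2=\|vu^T\|_*^2\le\|u\|^2\,v^T\Lambda v.$$

The last inequality and (14)–(16) give $\|\Delta\|_*^2\lesssim q$. By (12) and (13),

$$F(H)=-AX-XA-\varepsilon^2(XDH+H_*DX)=-\Lambda X-X\Lambda+N',$$

where $\|N'\|_F\lesssim\varepsilon\|X\|_F$. With Lemma 4, this gives

$$\begin{aligned}\mathbb E_k\|X+\Delta\|_*^2-\|X\|_*^2&\le\frac1n\big(-2\mathcal E+\sqrt{\mathcal E}\,\|N+N'\|_F\big)+C\,\mathbb E_kq\\&\le-\frac{\mathcal E}n+\frac{C\varepsilon^2}n\|X\|_F^2+C\,\mathbb E_kq.\end{aligned}$$

By (12), $\|X_0\|_*^2\le\mathcal E_0/(2\varepsilon)\lesssim n/\varepsilon$. Summing and applying Lemmas 3 and 5, we obtain $\operatorname{Av}(\mathcal E)\lesssim n\eta$. Since $M\asymp\Lambda$, we have $n\mathcal D(M,B)\lesssim\mathcal E$, and (i) follows.

(ii) Write $e_k(B)$ for the value of $e_k$ when $B_0=B$. By Lemmas 1(ii) and 6 and bounded convergence, $e_k(B)-e_k(LI)\to0$ for every $B\succ0$. So we may take $B_0=LI$.

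The Markov property gives $e_{k+j}=\mathbb E\,e_k(B_j)$. By bounded convergence again, $e_{k+j}-e_k\to0$ for each fixed $j$. Applying (i) conditionally on $B_k\succeq G_{\nu+1}$ gives

$$\frac1K\sum_{j<K}e_{k+j}\le C\Big(\varepsilon+\frac n{\varepsilon K}\Big).$$

Let $k\to\infty$, and then $K\to\infty$.

(iii) We use the original variables with $a=1$. By (12), $M\asymp A+\varepsilon I$. Put $\tilde y=(A+\tau I)s_k$ and $v=Ms_k-\tilde y$. By (1),

$$(M^{1/2}H_{k+1}M^{1/2}-I)M^{-1/2}\tilde y=M^{-1/2}v,\qquad\|M^{-1/2}\tilde y\|\lesssim1.$$

Let $u$ be a unit null vector of $A$. Then $v^TM^{-1}v\ge(u^Tv)^2/u^TMu$ and $u^Tv=s_k^T(M-\tau I)u$. Hence

$$ne_{k+1}\ge c\,\frac{(u^TMu-\varepsilon^2)^2}{n\,u^TMu}.$$

Since $c\varepsilon\le u^TMu\le C\varepsilon$, the claim follows for small $\varepsilon$. $\square$

The update also tracks $M(\tau_k)$ when the parameter vanishes slowly.

**Corollary 2.** *Let $A\succeq0$, let the pairs $(s_k,y_k)$ be as in Assumption 2, and let $B_0=LI$. If $\tau_k=\tau_0(k+1)^{-\gamma}$ with $0<\tau_0\le a$ and $0<\gamma<2$, then*

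$$\frac1K\sum_{k<K}\mathbb E\,\mathcal D\big(M(\tau_k),B_k\big)\to0.$$

*Proof.* Fix $\delta\in(0,1)$, and cut the positive integers into consecutive blocks $[k,k+\lceil\delta k/4\rceil)$. If $\tau$ is the last parameter of a block, all its parameters lie in $[\tau,(1+\delta)\tau]$. Lemma 1 gives $B_k\succeq G_1$ for this $\tau$.

By Theorem 2(i) and Lemma 2, the average over the block is at most $C\delta^2+O(k^{-\gamma/2}+k^{\gamma/2-1})$. So the upper limit of the full averages is at most $C\delta^2$, and $\delta$ is arbitrary. $\square$

## 4 Examples

Both examples are computed in closed form.

### 4.1 A test problem in two variables

This example shows that (10) is asymptotically sharp. Let

$$A=\begin{pmatrix}1&-g\\-g&1\end{pmatrix},\qquad g=1-\mu>0,$$

and let the steps alternate between the two coordinate vectors. Then $a=1$ and $\lambda_1(A)=\mu$. After a step along the first coordinate,

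$$B=\begin{pmatrix}1+\tau&-g\\-g&g^2+\beta\end{pmatrix}$$

for some $\beta>0$. The next step exchanges the roles of the coordinates and replaces $\beta$ by $\tau+\beta/(g^2+\beta)$. This map is increasing, concave, bounded and positive at zero. So $\beta$ converges to the positive root of

$$\beta^2-(1-g^2+\tau)\beta-g^2\tau=0.$$

Let $\tau\to0$ with $\mu=O(\sqrt\tau)$. The root is then $\mu+\sqrt{\mu^2+\tau}+O(\tau)$. Both limit matrices have determinant $\beta+O(\tau)$ and trace $2+O(\sqrt\tau)$. Therefore,

$$\lambda_1(\bar B)=\tfrac12\big(\mu+\sqrt{\mu^2+\tau}\big)+O(\tau),$$

which agrees with (10) to leading order.

### 4.2 Coordinate sampling and image processing

Let $a=\min_iA_{ii}>0$. As in [10], choose the $i$th coordinate vector with probability $A_{ii}/\operatorname{tr}A$. Then

$$\Sigma=\frac I{\operatorname{tr}A},\qquad\Pi=\frac{\operatorname{diag}A}{\operatorname{tr}A},$$

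and one may take $\chi=L/a$. Definition (6) reduces to (3). For $A\succeq0$, the constants in Theorem 2 thus depend only on $L/a$.

Consider the noise removal function of Yu et al. [16] used in [11], with edge potential $\sqrt{t^2+\alpha}$. Suppose that no noisy pixel lies on the border. The Hessian $A$ at a constant image is $\alpha^{-1/2}$ times the five-point Dirichlet Laplacian on the noisy pixels. Its diagonal entries equal $a=4/\sqrt\alpha$, and $0\prec A\preceq2aI$.

For this quadratic model, Theorem 2 holds with absolute constants, whatever the image size and noise pattern. The eigenvalues of $M$ are

$$\tfrac12\Big(\lambda_i(A)+\sqrt{\lambda_i(A)^2+2a\tau}\Big).$$

Take $\alpha=0.75$, as in [11], and $\tau=10^{-3}$. For a growing square block of noisy pixels, $\lambda_1(A)\to0$. The smallest eigenvalue of $A+\tau I$ then tends to $0.001$, while that of $M$ tends to $\sqrt{a\tau/2}\approx0.048$.

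## 5 Conclusion

The modified secant equation does not determine how strongly an update regularizes. For a positive semidefinite Hessian and well-spread steps of curvature at least $a\ge\tau$, the augmented BFGS update raises small eigenvalues to order $\sqrt{a\tau}$. For random steps on convex or slightly indefinite quadratics, it approximates the explicit matrix (6), with a mean square error of sharp order in $\tau$ and a bound that is uniform in the dimension. These results concern the matrices and make no claim about the iteration count of a line search method. We have not identified the long-run matrices for strongly indefinite Hessians, where only Theorem 1 applies, or for steps whose curvature tends to zero.
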